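# On Relaxations, Embeddings, and the Exact Integrality Ratio of Metric Labeling on Every Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to round a relaxation of METRIC LABELING is to embed the input graph into a graph on which the relaxation is exact. We show that no other rounding has a better guarantee, on any graph. Fix a weighted graph, and take the integrality ratio over all label metrics and assignment costs, with no bound on the number $k$ of labels. We prove

1. that the integrality ratio of every relaxation closed under composition and products *equals* the optimal average distortion of embedding the graph, with worst-case edge lengths, into graphs on which the relaxation is exact;

2. that, in particular, the ratio of the earthmover relaxation equals the distortion into trees, the ratio of level $t$ of the Sherali–Adams hierarchy equals the distortion $D_t$ into treewidth $t$, and the ratio of level $r$ of the Lasserre hierarchy lies between $D_{3r-1}$ and $D_{2r-1}$;

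3. that, as $k\to\infty$, every semidefinite relaxation of size $k^q$ whose feasible region is independent of the metric and the costs has ratio at least $D_{90q}-o(1)$, which determines the optimal ratio of such polynomial-size relaxations on every class of weighted graphs; and

4. that none of these polynomial-size relaxations has constant ratio on the unit-weight pixel grid.

Analogues of the first three results hold for 0-EXTENSION when isolated terminals may be added to the graph. No complexity assumption is used.

## 1. INTRODUCTION

An instance of METRIC LABELING, as defined by Kleinberg and Tardos [19], consists of an $n$-vertex graph $G=(V,E)$ with edge weights $w$, a metric space $(T,d)$ of $k$ labels, and assignment costs $c(v,a)\ge0$. One seeks a labeling $f:V\to T$ of minimum cost
$$\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w_{uv}\,d(f(u),f(v)).$$
In 0-EXTENSION there are no assignment costs, and the labels are vertices, called terminals, which must be assigned to themselves.

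The two problems have approximation algorithms with ratios $O(\log k)$ [19, 15] and $O(\log k/\log\log k)$ [5, 14], respectively. The central linear program for both is the earthmover relaxation [10]. Karloff, Khot, Mehta, and Rabani [18] proved that its integrality ratio is $\Omega(\log k)$ for METRIC LABELING and $\Omega(\sqrt{\log k})$ for 0-EXTENSION. Chen and Zhu [11] recently raised the second bound to $\Omega(\log^{1-\epsilon}k)$. Manokaran et al. [22] showed how to turn such bounds into Unique Games hardness.

These lower bounds use specially designed graphs. In applications the graph is given; in computer vision it is usually a grid. How good is the earthmover relaxation on a given graph? On which graphs does a stronger relaxation help, and by how much?

The question of when there is no gap at all is well understood. The Sherali–Adams hierarchy is exact on graphs of bounded treewidth [30], and converses are known for constraint satisfaction problems [3] and their valued versions [6]. On other graphs, embeddings give upper bounds. Archer et al. [1] obtained ratio $O(\log n)$ by embedding the input graph into a tree. Embeddings into small treewidth have been studied intensively, most recently for planar graphs [12, 20]. For maximization problems, Romero, Wrochna, and Živný [26] showed that closeness to bounded treewidth suffices for an approximation scheme. Results of this kind leave open whether a relaxation can perform well on a graph that has no good embedding.

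We show that for METRIC LABELING it cannot. In Section 3 we prove that the integrality ratio on every weighted graph equals an embedding distortion, with no loss even in the constant. The theorem applies to every relaxation with two simple closure properties. For the earthmover relaxation, it identifies the ratio with the optimal congestion of a distribution over Räcke's decomposition trees [24].

In Section 4 we prove the corresponding theorem for 0-EXTENSION, allowing additional isolated terminals. Its closest predecessor is the connection between the weaker metric relaxation and vertex sparsifiers obtained by contraction [9, 13]. In Section 5 we specialize to the Sherali–Adams and Lasserre hierarchies. In Section 6 we use a theorem of Lee, Raghavendra, and Steurer [21] to cover all small semidefinite programs in which the instance enters only through the objective. In Section 7 we show that the level-$t$ Sherali–Adams ratio on the unit-weight $N\times N$ grid is $1+\Theta((\log N)/t)$ for $t\le\sqrt N$. We deduce that, if weights are arbitrary, such programs of polynomial size achieve a constant ratio on a graph class only when the class has bounded treewidth.

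The main construction is a label space into which the relaxation can map $G$ almost without stretching, while each small piece of the space folds onto a graph on which the relaxation is exact. A cheap labeling uses only a small piece, and therefore yields a good embedding. For the earthmover relaxation a cover of $G$ of large girth would do; the link between covers and this linear program is familiar from coding theory [29]. In general we build a tower of lifts. The idea of making a finite structure locally tree-like comes from finite model theory [23], and our pigeonhole argument along the tower is similar to one of Hubička, Konečný, and Nešetřil [17].

Two limitations should be stated. The general construction uses an enormous number of labels, so it gives no useful bound in terms of $k$. Also, the results concern relaxations. They are not NP-hardness results, and Section 6 does not cover programs whose constraints depend on the label metric.

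## 2. PRELIMINARIES

All graphs and label sets are finite. The graph $G$ is connected, has at least one edge, and has positive weights. We write $w(E)$ for its total weight. A homomorphism maps edges to edges.

**Relaxations.** A *pseudolabeling* $\mu$ of a set $V$ by a set $T$ consists of distributions $\mu_v$ on $T$ and couplings $\mu_{uv}$ of $\mu_u$ and $\mu_v$, for all $u,v\in V$. We require $\mu_{vu}$ to be the transpose of $\mu_{uv}$, and $\mu_{vv}$ to be supported on the diagonal. A map $V\to T$ is a special case. The cost of $\mu$ is
$$\sum_{v\in V}\mathbb E_{a\sim\mu_v}c(v,a)+\sum_{uv\in E}w_{uv}\,\mathbb E_{(a,b)\sim\mu_{uv}}d(a,b).$$

We use two operations.

- If $\nu$ is a pseudolabeling of $T$ by $T'$, the *composition* $\nu\circ\mu$ is the pseudolabeling of $V$ by $T'$ that, for the pair $u,v$, draws $(a,b)\sim\mu_{uv}$ and outputs a draw from $\nu_{ab}$.
- If $\mu'$ is a pseudolabeling of $V$ by $T'$, the *product* $\mu\otimes\mu'$ is the pseudolabeling by $T\times T'$ that draws from $\mu_{uv}$ and $\mu'_{uv}$ independently.

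A *composable relaxation* $\mathcal R$ specifies a set $\mathcal R(V,T)$ of pseudolabelings for all $V$ and $T$, contains all maps, and is closed under these two operations. Its value on an instance is the infimum of the cost over $\mathcal R(V,T)$. Its *integrality ratio on $(G,w)$* is the least $\rho$ such that, for all $(T,d,c)$, the optimum is at most $\rho$ times the value.

For $t\ge1$, the Sherali–Adams relaxation $\mathrm{SA}_t$ consists of the pseudolabelings that extend to distributions $\mu_S$ on $T^S$, for all $|S|\le t+1$, that are consistent under restriction. The relaxation $\mathrm{SA}_1$ is the earthmover relaxation: each edge pays the transportation cost between the distributions at its ends.

The Lasserre relaxation $\mathrm{Las}_r$ asks for consistent distributions on sets of size at most $2r$. It also asks for vectors $x_{S,\alpha}$, for $|S|\le r$ and $\alpha\in T^S$, such that $\langle x_{S,\alpha},x_{S',\alpha'}\rangle$ is the probability that a draw from $\mu_{S\cup S'}$ extends both $\alpha$ and $\alpha'$.

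LEMMA 1. *The relaxations $\mathrm{SA}_t$ and $\mathrm{Las}_r$ are composable.*

PROOF. Both contain all maps. For products, take product distributions and tensor products of vectors. For the composition on a set $S$, draw $\alpha\sim\mu_S$, then $\beta\sim\nu_{\alpha(S)}$, and output $\beta\circ\alpha$. These distributions are consistent. If $x$ and $y$ are the vectors for $\mu$ and $\nu$, then the vectors
$$z_{S,\gamma}=\sum_{\alpha,\beta:\ \beta\circ\alpha=\gamma}x_{S,\alpha}\otimes y_{\alpha(S),\beta}$$
have the required inner products. □

We call $\mathcal R$ *exact* on a graph $H$ if, for every $T$ and every $\mu\in\mathcal R(V(H),T)$, some random map $g:V(H)\to T$ has marginal $\mu_x$ at every vertex $x$ and $\mu_{xy}$ at every edge $xy$. Let $\mathcal E(\mathcal R)$ be the class of such graphs. It contains every forest, since we can sample outward from a root in each component.

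**Embeddings.** Let $\mathcal H$ be a class of graphs containing the forests. An *$\mathcal H$-host* for $G$ consists of a connected graph $H\in\mathcal H$, a homomorphism $p:H\to G$, and a map $\iota:V\to V(H)$ with $p(\iota(v))=v$. Thus every vertex of $H$ is a copy of a vertex of $G$, and $\iota$ chooses one copy of each. A spanning tree is an example.

Given lengths $\ell:E\to[0,\infty)$, give each edge of $H$ the length of its image. Let $\ell_H(u,v)$ be the distance in $H$ between $\iota(u)$ and $\iota(v)$. Put
$$\lambda(\ell)=\sum_{e\in E}w_e\ell(e),\qquad Z(\ell)=\inf_{H}\sum_{uv\in E}w_{uv}\,\ell_H(u,v),\tag{1}$$
where the infimum is over $\mathcal H$-hosts. The *distortion* $D_{\mathcal H}(G,w)$ is the least $\rho$ such that $Z(\ell)\le\rho\lambda(\ell)$ for all $\ell$. Since $Z$ is monotone and $\lambda$ is continuous, it suffices to check positive $\ell$. Taking $\ell\equiv1$ shows that $D_{\mathcal H}\ge1$.

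We write $D_t$ when $\mathcal H$ is the class of graphs of treewidth at most $t$. In that case we may also allow edges between copies of arbitrary vertices $u,v$, with length equal to their distance in $G$. Such an edge can be subdivided along a shortest path, or contracted if $u=v$, without exceeding treewidth $t$.

Distortion has a familiar dual form. Route $w_{uv}$ units from $\iota(u)$ to $\iota(v)$ in a host, for each $uv\in E$, and project the routes to $G$. By the separating hyperplane theorem, $D_{\mathcal H}$ is the infimum of those $\rho$ for which some distribution over hosts and routes puts expected load at most $\rho w_e$ on every edge $e$. For trees this is the quantity studied by Räcke, who deduced from [15] that $D_1=O(\log n)$ [24].

## 3. INTEGRALITY RATIO FOR METRIC LABELING

Fix a composable relaxation $\mathcal R$. We first turn any failure of exactness into an unsatisfiable system of constraints that $\mathcal R$ almost satisfies.

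LEMMA 2. *Let $C\notin\mathcal E(\mathcal R)$ and $\eta>0$. There are a set $T_C$, a relation $R_{C,xy}\subseteq T_C\times T_C$ for each edge $xy$ of $C$, and $\nu_C\in\mathcal R(V(C),T_C)$, such that $\nu_C$ satisfies each relation with probability at least $1-\eta$, but no map $V(C)\to T_C$ satisfies them all.*

PROOF. Let $\mu\in\mathcal R(V(C),T)$ witness the failure of exactness. No random map has the same edge marginals as $\mu$. Indeed, these determine the marginals at nonisolated vertices, and isolated vertices can be sampled separately.

The vectors of edge marginals of random maps form a polytope. Hence, for some $\gamma>0$, each of them differs from that of $\mu$ by more than $\gamma$ in some coordinate.

Put $T_C=T^L$ and $\nu_C=\mu^{\otimes L}$. Let $R_{C,xy}$ contain $(a,b)$ if the empirical distribution of $(a_1,b_1),\ldots,(a_L,b_L)$ is within $\gamma$ of $\mu_{xy}$ in every coordinate. For large $L$, the law of large numbers gives the first claim. If a map satisfied all the relations, a uniformly random one of its $L$ coordinates would be a random map contradicting the choice of $\gamma$. □

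We now construct the label space. The set $K$ in the next lemma is needed only for 0-EXTENSION; in this section it is empty.

LEMMA 3. *Let $K\subseteq V$, let $m\ge1$ be an integer, and let $\epsilon>0$. There are a graph $B$, a homomorphism $p:B\to G$, and $\mu\in\mathcal R(V,V(B))$ with the following properties.*

*(a) Each $\mu_v$ is supported on $p^{-1}(v)$, and each vertex of $K$ has exactly one preimage.*

*(b) For each $uv\in E$, a draw from $\mu_{uv}$ is an edge of $B$ with probability at least $1-\epsilon$.*

*(c) For every nonempty subgraph $F\subseteq B$ with at most $m$ vertices, the restriction of $p$ to $F$ factors into homomorphisms $F\to H\to G$. The first is onto, and deleting the preimages of $K$ from $H$ leaves a graph in $\mathcal E(\mathcal R)$.*

PROOF. We build graphs $B_0=G,B_1,\ldots,B_m$ with homomorphisms $B_{j+1}\to B_j$. Each vertex of $K$ will have a single preimage at every level, which we identify with it.

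Given $B_j$, let $\mathcal C_j$ be the set of all subgraphs of $B_j-K$ on which $\mathcal R$ is not exact. Apply Lemma 2 to each of them, with $\eta|\mathcal C_j|\le\epsilon/m$.

**Vertices:** A vertex of $B_{j+1}$ is a pair $(x,a)$, where $x\in V(B_j)$ and $a$ specifies a value $a_C\in T_C$ for every $C\in\mathcal C_j$ containing $x$.

**Edges:** Join $(x,a)$ to $(y,b)$ if $xy$ is an edge of $B_j$ and $(a_C,b_C)\in R_{C,xy}$ for every $C\in\mathcal C_j$ containing that edge.

The homomorphism to $B_j$ forgets $a$. The construction has the following property:

(∗) No subgraph of $B_{j+1}$ projects isomorphically onto a member of $\mathcal C_j$.

Indeed, the $C$-coordinates of such a copy of $C$ would satisfy all the relations $R_{C,xy}$.

Next we define a pseudolabeling $\nu^j$ of $V(B_j)$ by $V(B_{j+1})$. For each $C\in\mathcal C_j$, choose any map $r_C:V(B_j)\to V(C)$ that fixes $V(C)$ pointwise. Take the product of the identity map of $V(B_j)$ with all the pseudolabelings $\nu_C\circ r_C$. Then compose with the map that, at $x$, discards the coordinates of the subgraphs not containing $x$.

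The result $\nu^j$ belongs to $\mathcal R$ by composability. It sends each $x$ to a vertex above $x$. By the union bound, it sends each edge of $B_j$ to an edge of $B_{j+1}$ with probability at least $1-\epsilon/m$.

Let $\mu^0$ be the identity map of $V$, and let $\mu^{j+1}=\nu^j\circ\mu^j$. Then $B=B_m$ and $\mu=\mu^m$ satisfy (a) and (b).

To prove (c), let $F_j$ be the subgraph of $B_j$ formed by the images of the vertices and edges of $F$. We have
$$1\le|V(F_0)|\le|V(F_1)|\le\cdots\le|V(F_m)|\le m.$$
So $|V(F_j)|=|V(F_{j+1})|$ for some $j$. The projection $F_{j+1}\to F_j$ is then bijective on vertices and surjective on edges, and hence is an isomorphism. By (∗), $F_j-K\notin\mathcal C_j$, which means that $\mathcal R$ is exact on $F_j-K$. Take $H=F_j$. □

THEOREM 4. *For every composable relaxation $\mathcal R$ and every weighted graph $(G,w)$, the integrality ratio of $\mathcal R$ for METRIC LABELING on $(G,w)$ equals $D_{\mathcal E(\mathcal R)}(G,w)$.*

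PROOF. Write $D$ for the distortion and $\rho$ for the integrality ratio.

We first show that $\rho\le D$. Take an instance and any $\mu\in\mathcal R(V,T)$. For $uv\in E$ put $\ell(uv)=\mathbb E_{\mu_{uv}}d(a,b)$. Let $(H,p,\iota)$ be a host. The pseudolabeling $\mu\circ p$ belongs to $\mathcal R(V(H),T)$, so some random map $g$ has its vertex and edge marginals.

Put $f=g\circ\iota$. Then $f(v)$ has distribution $\mu_v$, so the expected assignment cost of $f$ is that of $\mu$. For each edge of $H$, the expected distance between the labels of its ends equals its length. The triangle inequality along a shortest path in $H$ gives
$$\mathbb E\,d(f(u),f(v))\le\ell_H(u,v).\tag{2}$$
Taking the infimum over hosts, we find that the optimum is at most the assignment cost of $\mu$ plus $D\lambda(\ell)$. As $D\ge1$, this is at most $D$ times the cost of $\mu$.

For the reverse inequality, fix positive lengths $\ell$, and write $Z=Z(\ell)>0$. Put
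$$M=\frac{Z}{\min_e w_e},\qquad m=|E|\left(\left\lceil\frac{M}{\min_e\ell(e)}\right\rceil+1\right).$$
Apply Lemma 3 with this $m$, with $K=\emptyset$, and with any $\epsilon>0$. Give each edge of $B$ the length of its image in $G$, and consider the following instance.

- The label set is $V(B)$.
- The distance $d(x,y)$ is the minimum of $M$ and the shortest-path distance in $B$. This is a metric, even if $B$ is disconnected.
- The cost $c(v,x)$ is $0$ if $p(x)=v$, and is $Z$ otherwise.

By (a) and (b), the pseudolabeling $\mu$ costs at most $\lambda(\ell)+\epsilon Mw(E)$.

We claim that every labeling costs at least $Z$. Suppose that $f$ costs less. Then $p(f(v))=v$ for all $v$, and $d(f(u),f(v))<M$ for all $uv\in E$. Hence $f(u)$ and $f(v)$ are joined in $B$ by a path of length exactly $d(f(u),f(v))$. This path has fewer than $M/\min_e\ell(e)$ edges.

Let $F$ be the union of these paths. It has at most $m$ vertices, and it is connected because $G$ is. Let $\varphi:F\to H$ be the map given by (c). Then $H$, with its homomorphism to $G$ and with $\iota=\varphi\circ f$, is an $\mathcal E(\mathcal R)$-host. Since $\varphi$ preserves edge lengths,
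$$\sum_{uv\in E}w_{uv}\,\ell_H(u,v)\le\sum_{uv\in E}w_{uv}\,d(f(u),f(v))<Z.$$
This contradicts the definition of $Z$ and proves the claim.

It follows that $Z\le\rho\,(\lambda(\ell)+\epsilon Mw(E))$. Since $M$ does not depend on $\epsilon$, we get $Z(\ell)\le\rho\lambda(\ell)$ for all positive $\ell$. Hence $D\le\rho$. □

## 4. INTEGRALITY RATIO FOR 0-EXTENSION

Fix a set $K\subseteq V$ of at least two terminals. An instance on $(G,w,K)$ is a metric space $(T,d)$ with $T\supseteq K$. The elements of $T\setminus K$ are additional isolated terminals. A labeling must fix each $s\in K$, and a pseudolabeling must have $\mu_s$ concentrated on $s$. The integrality ratio on $(G,w,K)$ is taken over all such instances.

The definition of a host changes in two ways. Terminals no longer count toward membership in $\mathcal H$, and a nonterminal may be placed at a copy of any vertex. Formally, a *terminal $\mathcal H$-host* consists of a connected graph $H$, a homomorphism $p:H\to G$, and a map $\iota:V\to V(H)$, such that
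$$p^{-1}(s)=\{\iota(s)\}\ \text{ for all }s\in K,\qquad H-\iota(K)\in\mathcal H.$$
Define $D_{\mathcal H}(G,w,K)$ and $D_t(G,w,K)$ as before, using terminal hosts in (1).

THEOREM 5. *For every composable relaxation $\mathcal R$, the integrality ratio of $\mathcal R$ for 0-EXTENSION on $(G,w,K)$, with isolated terminals allowed, equals $D_{\mathcal E(\mathcal R)}(G,w,K)$.*

PROOF. For the upper bound, take a feasible $\mu$, define $\ell$ as in Theorem 4, and let $H$ be a terminal host. By exactness, some random map $g$ on $H-\iota(K)$ has the vertex and edge marginals of $\mu\circ p$. Extend it by $g(\iota(s))=s$ for $s\in K$.

An edge incident with a terminal also has the correct marginal, because the label at one end is deterministic. So $f=g\circ\iota$ fixes $K$ and satisfies (2). There are no assignment costs, and therefore the optimum is at most $Z(\ell)$. The cost of $\mu$ is $\lambda(\ell)$, which gives the upper bound.

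For the lower bound, fix positive $\ell$. We have $Z=Z(\ell)>0$, because $G$ is connected and distinct terminals have distinct images in every host. Define $M$ and $m$ as before, and apply Lemma 3 with the given $K$. Identify each terminal with its unique preimage in $B$, and use the same truncated metric on $T=V(B)$. By (a) and (b), $\mu$ is feasible and costs at most $\lambda(\ell)+\epsilon Mw(E)$.

A labeling $f$ of cost less than $Z$ again gives a connected union of paths $F$ with at most $m$ vertices. This graph contains $K$. Its image $H$ in (c) has exactly one vertex above each terminal. So $H$, with $\iota=\varphi\circ f$, is a terminal host of cost less than $Z$, which is a contradiction. Let $\epsilon\to0$ to finish. □

## 5. THE SHERALI–ADAMS AND LASSERRE HIERARCHIES

To apply Theorems 4 and 5 we need to know where a relaxation is exact. The following lemma combines known arguments: junction trees [30], parity constraints [3, 4], and the Lasserre solutions of Grigoriev and Schoenebeck [16, 27]. We include the proof to fix the parameters.

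LEMMA 6. *The relaxation $\mathrm{SA}_t$ is exact precisely on the graphs of treewidth at most $t$. The relaxation $\mathrm{Las}_r$ is exact on all graphs of treewidth at most $2r-1$, and on no graph of treewidth greater than $3r-1$.*

PROOF. Suppose $H$ has a tree decomposition of width at most $t$, and let $\mu\in\mathrm{SA}_t$. Sample the labels in a root bag from its distribution. Then sample each further bag conditionally on its intersection with its parent. Every bag receives its prescribed distribution, so $\mathrm{SA}_t$ is exact on $H$. Since $\mathrm{Las}_r\subseteq\mathrm{SA}_{2r-1}$, both positive statements follow.

Now suppose that a component $C$ of $H$ has treewidth greater than $t$. By the theorem of Seymour and Thomas [28], $C$ has a haven of order $t+2$. That is, for each $X\subseteq V(H)$ with $|X|\le t+1$ we can choose a component $\beta(X)$ of $C-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

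Fix a vertex $o$ of $C$. For $z\in V(C)$, let $A_z$ be the set of $a\in\mathbb F_2^{E(C)}$ satisfying
$$\sum_{e\ni x}a_e=[x=o]+[x=z]\pmod2\qquad\text{for all }x\in V(C).$$
This is an affine space. It is nonempty because it contains the indicator vector of a path from $o$ to $z$.

To define $\mu_X$, choose $z\in\beta(X)$ and draw $a$ uniformly from $A_z$. Label each $x\in X$ by the restriction of $a$ to the edges of $C$ at $x$. The choice of $z$ does not matter: adding a path from $z$ to $z'$ inside $\beta(X)$ maps $A_z$ bijectively to $A_{z'}$ and changes no edge incident with $X$. The haven property therefore makes the distributions $\mu_X$ consistent.

Under $\mu$, adjacent vertices of $C$ always agree on their common edge, and the bits at a vertex $x$ always sum to $[x=o]$. No labeling of $C$ has both properties, since summing over the vertices would give $0=1$. Thus $\mathrm{SA}_t$ is not exact on $H$.

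Finally take $t=3r-1$. We show that the same distributions admit Lasserre vectors. Consider all pairs $(X,J)$, where $|X|\le r$ and $J$ is a set of edges of $C$ incident with $X$. To each pair associate the character $(-1)^{\sum_{e\in J}a_e}$. Form the matrix whose entry for $(X,J)$ and $(X',J')$ is the expected product of the two characters under $\mu_{X\cup X'}$.

The diagonal entries are $1$. All entries lie in $\{0,1,-1\}$, because $a$ is uniform on an affine space. Any three of the characters are defined on a common probability space, as they involve at most $3r=t+1$ vertices. On that space a nonzero entry means that two characters are equal up to a fixed sign.

Hence having a nonzero entry is an equivalence relation, and the signs are multiplicative within each class. The matrix is block diagonal with blocks of the form $\sigma\sigma^{\mathsf T}$, so it is positive semidefinite. The indicator of each labeling of $X$ is a linear combination of the characters for $X$, and the required vectors exist. □

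Together with Theorems 4 and 5, this proves the following.

THEOREM 7. *For METRIC LABELING on any $(G,w)$, the integrality ratio of $\mathrm{SA}_t$ equals $D_t(G,w)$. In particular, that of the earthmover relaxation equals $D_1(G,w)$. The ratio of $\mathrm{Las}_r$ lies between $D_{3r-1}(G,w)$ and $D_{2r-1}(G,w)$. The same statements hold for 0-EXTENSION with isolated terminals allowed, with $D_t(G,w,K)$ in place of $D_t(G,w)$.*

## 6. A LOWER BOUND FOR SEMIDEFINITE RELAXATIONS

We now drop the closure properties and restrict only the size, using the model of [21]. Fix $(G,w)$, or $(G,w,K)$, and a set of $k$ labels. A *semidefinite formulation of size $s$* consists of

- an affine section $\mathcal S$ of the cone of $s\times s$ positive semidefinite matrices;
- a point $X_f\in\mathcal S$ for each labeling $f$; and
- an affine function $L_I$ for each instance $I$, with $L_I(X_f)=\mathrm{cost}_I(f)$ for all $f$.

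It has ratio at most $\rho$ if $\mathrm{OPT}(I)\le\rho\inf_{\mathcal S}L_I$ for every $I$. The formulation may depend arbitrarily on the graph, the weights, and $k$. The metric and the assignment costs enter only through $L_I$. Linear programs are the case of diagonal matrices.

The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\langle P_i,Q_j\rangle$ with $s\times s$ positive semidefinite matrices $P_i,Q_j$. The *sum-of-squares degree* of a nonnegative function on the Boolean cube is the least $\Delta$ for which it is a sum of squares of polynomials of degree at most $\Delta/2$. We use the following theorem.

THEOREM 8. *(Lee, Raghavendra, and Steurer [21].) Let $\Phi:\{0,1\}^m\to[0,\infty)$ have sum-of-squares degree $\Delta+2$. There is a constant $c_\Phi>0$ such that, for all $N\ge2m$, the matrix with entries $\Phi(x_S)$, indexed by the $m$-element sets $S\subseteq[N]$ and the strings $x\in\{0,1\}^N$, has psd rank at least $c_\Phi(N/\log N)^{\Delta/4}$.*

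Our gap instances need many bits per label, and a direct binary encoding would lose that number of bits as a factor in the exponent. We avoid the loss by encoding labels as cosets of a linear code.

THEOREM 9. *Fix $(G,w)$, an integer $q\ge1$, and $\epsilon>0$. For all sufficiently large $k$, every semidefinite formulation of size at most $k^q$ for METRIC LABELING on $(G,w)$ with $k$ labels has ratio at least $D_{90q}(G,w)-\epsilon$. The same holds for 0-EXTENSION with isolated terminals allowed, with $D_{90q}(G,w,K)$.*

PROOF. Put $K=\emptyset$ in the case of METRIC LABELING. Let $U=V\setminus K$, $r=30q$, and $\rho=D_{90q}-\epsilon$. Every formulation has ratio at least $1$, so we may assume that $\rho\ge1$.

By Theorem 7 there is an instance $I$, with label set $T$ and optimum $Z$, that has a $\mathrm{Las}_r$ solution of cost $\lambda<Z/\rho$. In particular $U\ne\emptyset$. Choose $\eta>0$ so that
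$$\theta:=Z/\rho-\eta\,w(E)>\lambda.$$

**Encoding the labels.** Choose $h\ge4$ with $2^h\ge|T|$, and put $b=6h$. There is an $h\times b$ matrix $A$ over $\mathbb F_2$ in which every nontrivial combination of rows has weight greater than $b/4$. Indeed, a random matrix fails with probability at most $2^h2^{-0.18b}<1$.

The rows of $A$ are independent. So we may fix a surjection $\sigma:\mathbb F_2^b\to T$ for which $\sigma(y)$ depends only on $Ay$. For $y=(y_v)_{v\in U}\in(\mathbb F_2^b)^U$, define
$$\Phi(y)=\mathrm{cost}_I\big(v\mapsto\sigma(y_v)\big)-\theta,$$
with the vertices of $K$ labeled by themselves. This function is nonnegative because $\theta\le Z$.

We claim that its sum-of-squares degree exceeds $br/4$. Suppose that $\Phi=\sum_i g_i^2$ with $\deg g_i\le br/8$. The function $\Phi$ is invariant under translation by $\Gamma=(\ker A)^U$. Split the Fourier expansion of each $g_i$ into parts $g_{i,\kappa}$, according to the coset $\kappa$ of $\Gamma^\perp$ containing the frequency. Averaging over $\Gamma$ removes the cross terms and gives
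$$\Phi=\sum_{i,\kappa}g_{i,\kappa}^2.$$

Multiply each nonzero $g_{i,\kappa}$ by one of the characters occurring in it. Its square does not change. Its frequencies now lie in $\Gamma^\perp$ and have weight at most $br/4$. Each block of such a frequency belongs to the row space of $A$, so at most $r$ blocks are nonzero.

Substitute a right inverse of $\sigma$ in each block. We obtain a representation of $\mathrm{cost}_I-\theta$ on $T^U$ as a sum of squares, where each squared function is a sum of functions of at most $r$ vertices.

The Lasserre solution defines a linear functional on the span of the functions of at most $2r$ vertices, by taking local expectations. To see that it is well defined, fix a label $a_0$. The products of indicators $[f(v)=a]$, over distinct vertices and with $a\ne a_0$, are linearly independent. A function of the labels on $S$ expands in those products that involve only $S$, so consistency applies.

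The Lasserre vectors make this functional nonnegative on each of our squares. Its value on $\mathrm{cost}_I-\theta$ is $\lambda-\theta<0$. This contradiction proves the claim.

**The instances.** Let $N$ be the largest integer with $|K|+|U|N^b\le k$. The new label set consists of $K$, the pairs $(v,J)$ with $v\in U$ and $J$ a $b$-element subset of $[N]$, and enough filler labels to reach $k$.

Each $x\in\{0,1\}^N$ determines a decoding of these labels into $T$. A terminal in $K$ decodes to itself, a pair $(v,J)$ decodes to $\sigma(x_J)$, and a filler decodes to a fixed label. In the instance $I_x$, assignment costs are those of the decoded labels. The distance between distinct labels is $\eta$ plus the distance between their decodings. This is a metric. Decoding a labeling does not increase its cost, so $\mathrm{OPT}(I_x)\ge Z$.

Given $S\subseteq[N]$ of size $b|U|$, split it in increasing order into blocks $S_v$ of size $b$. Let $f_S$ assign the label $(v,S_v)$ to each $v\in U$. Distinct vertices receive distinct labels, and so
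$$\mathrm{cost}_{I_x}(f_S)-Z/\rho=\Phi(x_S).\tag{3}$$

**The size bound.** Suppose a formulation of size $s$ has ratio at most $\rho$. Then $L_{I_x}\ge Z/\rho$ on $\mathcal S$ for every $x$. Pass to the smallest face of the semidefinite cone containing $\mathcal S$. There $\mathcal S$ is strictly feasible, so semidefinite duality gives $Q_x\succeq0$ and $\gamma_x\ge0$ such that
$$L_{I_x}(X)-Z/\rho=\langle Q_x,X\rangle+\gamma_x\qquad(X\in\mathcal S).$$
By (3), the matrix with entries $\Phi(x_S)$ has psd rank at most $s+1$. Since $br\ge24$ and $N=\Theta(k^{1/b})$, Theorem 8 gives
$$s+1\ge c_\Phi\left(\frac N{\log N}\right)^{br/16-1/2}\ge c_\Phi\left(\frac N{\log N}\right)^{br/24}\ge k^{r/25}$$
for all large $k$. As $r=30q$, this rules out $s\le k^q$. □

For a class $\mathcal G$ of weighted graphs, define
$$\alpha(\mathcal G)=\lim_{t\to\infty}\ \sup_{(G,w)\in\mathcal G}D_t(G,w)\in[1,\infty].$$
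The limit exists because $D_t$ is nonincreasing in $t$.

COROLLARY 10. *For every class $\mathcal G$, the infimum of the ratios achievable for METRIC LABELING on $\mathcal G$ by semidefinite formulations of size polynomial in $n+k$ is $\alpha(\mathcal G)$. Linear formulations achieve the same infimum. The analogous statement holds for 0-EXTENSION with isolated terminals allowed.*

PROOF. For fixed $t$, the linear program $\mathrm{SA}_t$ has polynomial size and ratio at most $\sup_{\mathcal G}D_t$. Conversely, suppose the formulations have size $O((n+k)^q)$. On each fixed graph their size is at most $k^{q+1}$ for large $k$. By Theorem 9 their ratio on $\mathcal G$ is at least $\sup_{\mathcal G}D_{90(q+1)}\ge\alpha(\mathcal G)$. □

The threshold can lie strictly between $1$ and $\infty$. For example, it equals $2$ for complete graphs with unit weights. A spanning star with a random center gives $D_1\le2$. For the lower bound take $\ell\equiv1$. The vertices $\iota(V)$ span at most $tn$ edges of a host of treewidth $t$, and all other pairs are at distance at least $2$.

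## 7. INTEGRALITY RATIO ON GRIDS

We now evaluate the distortion for the pixel grid. Logarithmic lower bounds for embeddings into bounded treewidth go back to [7, 8]. The upper bound uses Arora's shifted dissection and portals [2].

THEOREM 11. *For the $N\times N$ grid with unit weights, with $N$ sufficiently large and $1\le t\le\sqrt N$, we have $D_t=1+\Theta((\log N)/t)$. This is therefore the integrality ratio of $\mathrm{SA}_t$ for METRIC LABELING on the grid.*

PROOF. For the lower bound take $\ell\equiv1$, and let $H$ be a host of treewidth at most $t$. For each grid edge $uv$, fix a shortest path in $H$ from $\iota(u)$ to $\iota(v)$. Let $r$ be a power of two with $6(t+2)r\le N$. Call a grid edge *$r$-long* if its path has more than $2r$ edges.

Consider a square block of side $6(t+2)r$. It contains $2(t+2)$ bands of $r$ consecutive rows, separated by gaps of $2r$ rows. It contains similar bands of columns. We claim that the block has at least $(t+2)r$ edges that are $r$-long.

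Otherwise, we can choose $t+2$ rows of the block, from distinct bands, that contain no $r$-long edge. We can choose $t+2$ such columns as well. Let $R_i$ be the union of the paths for the edges of the $i$th chosen row, and define $C_j$ likewise for the $j$th column.

Each $R_i$ is connected and projects to within distance $r$ of its row. So the $R_i$ are pairwise disjoint, and the same holds for the $C_j$. Every $R_i$ meets every $C_j$. The sets $R_i\cup C_j$ are therefore connected and pairwise intersecting. By the Helly property of subtrees, some bag of a width-$t$ tree decomposition meets them all. But a bag has at most $t+1$ vertices, so it misses some $R_i$ and some $C_j$. This proves the claim.

Summing over disjoint blocks, the grid has $\Omega(N^2/(tr))$ edges that are $r$-long. For each edge $uv$, the quantity $\ell_H(u,v)-1$ is at least the sum of the powers of two $r$ for which $uv$ is $r$-long. There are $\Omega(\log N)$ admissible values of $r$. Hence
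$$\sum_{uv\in E}\big(\ell_H(u,v)-1\big)=\Omega\left(\frac{N^2\log N}{t}\right),$$
which is the lower bound.

For $t<20$ the upper bound follows from $D_t\le D_1=O(\log N)$. Otherwise let $q$ be the largest power of two with $20q\le t$, and let $J=\lceil\log_2N\rceil$. Take a uniformly shifted dyadic dissection, with cells of side $2^j$ at levels $j=0,\ldots,J$. Add a root above the at most four top-level cells that meet the grid.

Divide each side of a level-$j$ cell $Q$ into $\min(q,2^j)$ equal segments. View a segment as the set of parallel grid edges crossing it. For each nonempty segment $I$, create a *portal* $(Q,I)$. It is a copy of the left or upper end of the first edge of $I$.

For a grid edge $uv$, let $j$ be the highest level at which its ends lie in different cells. Let $Q_i$ and $Q_i'$ be the level-$i$ cells containing $u$ and $v$, and let $I_i$ be the segment between them that contains $uv$. Put into the host the path
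$$u,\ (Q_0,I_0),\ldots,(Q_j,I_j),\ (Q_j',I_j),\ldots,(Q_0',I_0),\ v.$$
For each cell, form a bag from its portals and those of its children. At a leaf, include the grid vertex. This is a tree decomposition with bags of size at most $20q$.

Project the displayed path to the grid, and suppose that $u$ is the left end of a horizontal edge. The projection runs along the column of $u$ to the start of $I_j$, returns to $u$, and then crosses $uv$. The detour is empty when $2^j\le q$.

A given gap between adjacent columns has highest level $j$ with probability at most $2^{-j}$. In that event each edge of the column on its left is used by at most $2^j/q$ detours, twice by each. The same calculation applies to rows. Thus every grid edge has expected load at most $1+2(J+1)/q$, and $D_t\le1+O((\log N)/t)$. □

COROLLARY 12. *No polynomial-size semidefinite formulations, in the sense of Section 6, achieve a constant ratio for METRIC LABELING on unit-weight square grids. For any class of connected graphs with arbitrary weights, polynomial-size formulations achieve ratio $1$ if the class has bounded treewidth, and no constant ratio otherwise.*

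PROOF. The first statement follows from Theorem 11 and Corollary 10. The case of bounded treewidth follows from Lemma 6.

A class of unbounded treewidth contains graphs with arbitrarily large grid minors [25]. In such a graph, extend the branch sets of the minor so that they partition the vertices into connected sets. Take a gap instance for $\mathrm{SA}_t$ on the grid, and put its assignment costs on one vertex of each branch set. Give weight $1$ to one edge representing each grid edge, a very large weight to the edges inside branch sets, and a very small weight to all other edges.

A labeling that is not constant on the branch sets is very expensive, so the optimum does not decrease. The fractional solution, composed with the contraction map, pays nothing inside branch sets. Its cost therefore increases by an arbitrarily small amount. By Theorems 7 and 11, $\sup D_t=\infty$ on the class for every $t$, and Corollary 10 applies. □
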